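\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathbb G}

\begin{document}

\title{Covariate Adjustment in Randomized Clinical Trials\\ without a Sampling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmented inverse propensity weighted (AIPW) estimator is a standard way to use baseline covariates in the analysis of a clinical trial. Its general theory under covariate-adaptive randomization treats the patients as an independent and identically distributed sample. This article removes that assumption. We prove asymptotic linearity and normality for a fixed sequence of patients, with nonparametric working models or with cross-fitted machine learning. The results cover permuted blocks and biased coins with any number of strata, and Pocock and Simon's minimization with equal or unequal allocation. They contain the two main theorems of Bannick et al.\ (2023) as special cases. The proofs use one property of the design: two independent runs of it can be interchanged on small clusters of patients. For minimization, we show that the marginal imbalances are bounded in probability for every covariate sequence, and that normality holds under a Lindeberg-type condition on the order of arrival. An example shows that this condition cannot be dropped. We also give a variance estimator that is valid in this setting.
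\end{abstract}

\noindent\textsf{{\bf Keywords}: Augmentation; Covariate-adaptive randomization; Cross-fitting; Design-based inference; Minimization; Time trends}

\section{Introduction}

In a randomized clinical trial, the investigator controls how treatments are assigned but has little control over who is enrolled. Sites open at different times, the case mix changes, and patients who arrive together tend to be alike. Regulatory guidance asks that a covariate-adjusted analysis need little more for its validity than an unadjusted one (FDA, 2023). It is therefore important to know how much of the theory of covariate adjustment follows from the randomization alone.

Most model-assisted adjustments are instances of the \emph{augmented inverse propensity weighted} (AIPW) estimator (Robins et al., 1994; Tsiatis et al., 2008). Bannick et al.\ (2023) developed its theory under \emph{covariate-adaptive randomization} (CAR). Their Theorems 1 and 2 give asymptotic linearity for Donsker working models and for cross-fitted ones. They give asymptotic normality under a further condition, (B), which excludes the minimization method of Pocock and Simon (1975); minimization is handled through a restriction on the working model. Related results are due to Rafi (2023) and Tu et al.\ (2024), and Ma et al.\ (2026) let the number of strata grow. All of these papers assume independent and identically distributed (i.i.d.) patients. So does the limit theory for minimization itself (Ma et al., 2015; Hu et al., 2023; Zhang, 2023), where i.i.d.\ covariates make the imbalance a time-homogeneous Markov chain.

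The \emph{design-based} approach instead holds the patients fixed. Smythe and Wei (1983) used it for tests under an urn design. For AIPW with flexible working models, it has been developed under complete randomization (Guo and Basse, 2023; Wang and Chan, 2026), and with cross-fitting under Bernoulli, complete, stratified and paired randomization (Lu et al., 2025). Middleton (2018) treats linear adjustment under general designs. The closest result for sequential CAR is that of Li and Zhao (2026), who weight each patient by the assignment probability given the past and use martingale theory. Their estimator differs from the usual one and does not benefit from the balance that CAR creates. For a fixed working model, Jensen's inequality shows that its variance is at least what independent assignments with the same marginal probabilities would give.

We establish the theory of the usual AIPW estimator under CAR with no sampling model. Theorems 1 and 2 give asymptotic linearity and normality under a general condition on the design. Theorems 3 and 4 verify this condition for minimization and for stratified designs with any number of strata. The working model may be misspecified, and condition (B) is not needed. To our knowledge, these are the first such results under minimization for a fixed sequence of patients. Corollary 1 recovers Theorems 1 and 2 of Bannick et al.\ (2023), and Theorem 5 provides confidence intervals.

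The idea of interchanging two independent copies of a process on the clusters where they disagree comes from van den Berg (1993), who used it for Gibbs measures. We show that this symmetry by itself forces asymptotic normality, through an extension of the Kac--Bernstein characterization of the normal law (Kac, 1939). For minimization we need a drift inequality that is uniform over covariate sequences. Its inductive proof is modeled on the argument that products of projections onto finitely many affine subspaces stay bounded (B\'ar\'any et al., 1991; Meshulam, 1996). The passage from drift to coupling is classical (Meyn and Tweedie, 1993).

\section{Setup, Estimators, and Assumptions}

A trial compares $k$ treatments on $n$ patients, numbered in order of arrival. Patient $i$ has potential responses $Y_i=(y_{1i},\dots,y_{ki})^T$, covariates $X_i$ for the analysis, and covariates $Z_i$ for the randomization. We call $(Y_i,X_i,Z_i)_{i\le n}$ the \emph{list}. It is nonrandom and may change arbitrarily with $n$. The target is $\theta=n^{-1}\sum_iY_i$.

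The law of the assignment vector $A=(A_1,\dots,A_n)$ may depend on the covariates in the list. Let $\pi_{ai}\ge\pi_0$ be the nominal probability that patient $i$ receives treatment $a$, where $\pi_0>0$ is fixed. Put $w_{ai}=I(A_i=a)/\pi_{ai}$. Given predictions $\hat m_{ai}$ of $y_{ai}$, the AIPW estimator $\hat\theta$ has components
\begin{equation}\label{aipw}
\hat\theta_a=\frac1n\sum_{i=1}^n\hat m_{ai}+\frac{\sum_iw_{ai}(y_{ai}-\hat m_{ai})}{\sum_iw_{ai}} .
\end{equation}
With $\pi_{ai}=\pi_a$ and $\hat m_{ai}=\hat\mu_a(X_i)$ for a fitted working model $\hat\mu_a$, this is the estimator of Bannick et al.\ (2023).

Let $A'$ be an independent copy of $A$, that is, a second run of the randomization on the same list.

\begin{definition}
A random partition $\B$ of $\{1,\dots,n\}$, defined jointly with $(A,A')$, is a \emph{swap partition} if the following holds. Given $\B$, the law of $(A,A')$ is unchanged when $A_i$ and $A_i'$ are interchanged for all $i$ in any one cluster $B\in\B$.
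\end{definition}

Under simple randomization, single patients can serve as clusters. Under any design, the whole trial can serve as one cluster. What we require is that the clusters be small. The swap partition is used only in proofs and is never computed.

Fix numbers $H_i\ge1$ with $|y_{ai}|\le H_i$ for all $a$. Write $H_B=\sum_{i\in B}H_i$, and let $B(i)$ be the cluster containing $i$. A partition $\mathcal P$ of the patients, random or not, satisfies condition (L) if
\begin{equation}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \frac1n\,E\sum_{B\in\mathcal P}H_B^2\,I(H_B>M)=0. \tag{L}
\end{equation}
For the partition into single patients, (L) is uniform integrability of the $H_i^2$.

\begin{assumption}[Treatment assignments]
(i) For each $a$, $\sum_i\{P(A_i=a)-\pi_{ai}\}^2=O(1)$. (ii) There is a swap partition satisfying {\rm(L)}.
\end{assumption}

\begin{assumption}[Stability]
There are nonrandom numbers $m_{ai}$ with $|m_{ai}|\le H_i$ such that $n^{-1}\sum_i(\hat m_{ai}-m_{ai})^2\to0$ in probability for each $a$.
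\end{assumption}

\begin{assumption}[Donsker condition]
For each $a$ and $n$ there is a nonrandom set $\mathcal F_a\subset\{f\in\mathbb R^n:|f_i|\le H_i\text{ for all }i\}$ that contains $(m_{ai})_i$ and, with probability tending to one, contains $(\hat m_{ai})_i$. Moreover,
$$\int_0^1\sup_n\sup_Q\sqrt{\log N\big(\mathcal F_a,L_2(Q),s\|H\|_{L_2(Q)}\big)}\,ds<\infty ,$$
where $N$ is the covering number and $Q$ ranges over distributions on $\{1,\dots,n\}$.
\end{assumption}

Assumption 1(i) holds trivially when the $\pi_{ai}$ are the true marginal probabilities. Assumption 2 involves no rate and does not require a correct model. Assumption 3 is the usual uniform entropy condition, with a function $f$ identified with its values $f(X_i)$.

\section{Asymptotic Results}

\subsection{Asymptotic Linearity and Normality}

Define the centered residuals $e_{ai}=y_{ai}-m_{ai}-n^{-1}\sum_j(y_{aj}-m_{aj})$, and put $e_i=(e_{1i},\dots,e_{ki})^T$.

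\begin{theorem}[Asymptotic linearity and normality for a fixed list]
Let Assumptions 1--3 hold.

\noindent(i) We have
$$\sqrt n(\hat\theta-\theta)=L_n+o_p(1),\qquad L_n=\frac1{\sqrt n}\sum_{i=1}^n\big((w_{ai}-1)e_{ai},\ a=1,\dots,k\big)^T .$$
(ii) The mean $b_n$ and covariance matrix $V_n$ of $L_n$ are bounded, and the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta-\theta)$ and $N(b_n,V_n)$ tends to zero. If $P(A_i=a)=\pi_{ai}$ for all $a$ and $i$, then $b_n=0$.
\end{theorem}

The matrix $V_n$ need not converge and may be singular. No limit theorem for the design is assumed. All proofs are in the Appendix.

\subsection{Machine Learning and Cross-Fitting}

Cross-fitting (Chernozhukov et al., 2018) removes the entropy condition. Let $I_1,\dots,I_J$ be a nonrandom partition of the patients into a fixed number of folds. For $i\in I_j$, put $\hat m_{ai}=\hat\mu_{a,j}(X_i)$ in \eqref{aipw}, where $\hat\mu_{a,j}$ is fitted without fold $j$. The folds must be compatible with the design in one of two ways.

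\medskip\noindent\textbf{Assumption 3*} (Folds). {\em One of the following holds.

\noindent(a) Each $\hat\mu_{a,j}$ is independent of $(A_i)_{i\in I_j}$, and $\max_iE|B(i)|=O(1)$.

\noindent(b) Each $\hat\mu_{a,j}$ is a function of the list, of $(A_i)_{i\notin I_j}$, and of a seed independent of $(A,A',\B)$. Also $|\hat m_{ai}|\le H_i$, and the number of clusters that meet two or more folds is $O_p(1)$.}

\begin{theorem}[Cross-fitting for a fixed list]
The conclusions of Theorem 1 hold with Assumption 3 replaced by Assumption 3*.
\end{theorem}

The limits $m_{ai}$ may come from different functions in different folds, as they typically will when the patient population drifts.

\subsection{Applicability to Minimization and Stratified Designs}

We describe minimization through feature vectors, as in Zhang (2023). Let $Z_i$ take a fixed number $L$ of values, called strata. Give stratum $z$ a nonzero vector $v(z)\in\mathbb R^p$, and assume that the integer combinations of these vectors form a discrete set. Let $\pi=(\pi_1,\dots,\pi_k)^T$ be the target allocation and $\iota_a$ the $a$th unit vector. The imbalance after $t$ patients is the matrix
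$$\Lambda_t=\sum_{i\le t}v(Z_i)(\iota_{A_i}-\pi)^T ,$$
with Frobenius norm $|\Lambda_t|$. Given the past, patient $t$ receives treatment $a$ with probability $g_a(Z_t,\xi)$, where $\xi=\Lambda_{t-1}^Tv(Z_t)$. The coordinates of $\xi$ sum to zero. We assume that, for some $c_0>0$,
\begin{equation}
g_a(z,\xi)\ge c_0\ \text{ always},\qquad \sum_a\{g_a(z,\xi)-\pi_a\}\xi_a\le-c_0|\xi|\ \text{ when }|\xi|\ge1/c_0. \tag{M}
\end{equation}

For Pocock and Simon's method with the variance measure, $v(z)$ lists the indicators of the factor levels, multiplied by the square roots of the factor weights. Adding a constant and stratum indicators gives the design of Hu and Hu (2012). Taking $L=1$ and $v=1$ gives a \emph{biased coin}, such as that of Efron (1971).

With equal allocation, minimizing $|\Lambda_t|$ ranks the arms by $\xi_a$. Suppose the arms receive fixed positive probabilities that are nonincreasing in rank and not all equal, with ties broken at random. Then (M) holds, because its sum equals $k^{-1}\sum_{a<b}(g_a-g_b)(\xi_a-\xi_b)$. For general $\pi$, (M) holds for the rule that minimizes $|\Lambda_t|$ with a fixed probability in $(0,1)$ and otherwise draws from $\pi$.

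Call a stretch of consecutive patients \emph{spanning} if the integer combinations of its feature vectors include the feature vectors of all $n$ patients. Starting from the first patient, cut the list into shortest spanning stretches, called \emph{rounds}. Any remainder counts as a last round. A round need not contain every stratum. With two binary factors, Pocock and Simon's features need only three of the four.

\begin{theorem}[Minimization]
Assume {\rm(M)}. There are $\lambda>0$, $\gamma<1$ and $C<\infty$, depending only on $k$, $c_0$ and $v(\cdot)$, such that the following hold for every $n$ and every sequence $Z_1,\dots,Z_n$.

\noindent(i) $E\exp(\lambda|\Lambda_t|)\le C$ for all $t\le n$.

\noindent(ii) There is a swap partition into intervals such that, for all $i$ and $s$, the probability that $B(i)$ meets more than $s$ rounds is at most $C\gamma^s$.

\noindent Moreover, this swap partition satisfies {\rm(L)} whenever the partition into rounds does.
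\end{theorem}

We take $\pi_{ai}=P(A_i=a)$, which is at least $c_0$. Theorem 1 then applies under minimization. So does Theorem 2(b), meaning Theorem 2 under Assumption 3*(b), with folds that are consecutive periods of enrollment, since at most $J-1$ intervals cross a fold boundary.

For a rule that treats the arms symmetrically, $\pi_{ai}=1/k$. With unequal allocation, the marginal probabilities can differ persistently from $\pi_a$, which is the shift reported by Fang and Ma (2026). They are determined by the rule and the observed strata, and the weights in \eqref{aipw} correct for the shift.

\begin{remark}
\upshape The theorems apply to random lists by conditioning. Suppose every stratum has probability at least $\eta>0$ given the strata of earlier patients, and $\sup_{n,i}EH_i^{2+2\delta}<\infty$ for some $\delta>0$. The dependence and drift may otherwise be arbitrary. The length $\ell_i$ of the round containing $i$ satisfies $P(\ell_i>2s+1)\le2L(1-\eta)^s$. The sum of $H_R^{2+\delta}$ over rounds $R$ is at most $\sum_i\ell_i^{1+\delta}H_i^{2+\delta}$, which has mean $O(n)$ by H\"older's inequality. Hence (L) holds for the rounds in probability.
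\end{remark}

Part (i) of Theorem 3 needs no condition on the order of arrival. Asymptotic normality does.

\begin{example}
\upshape Consider two arms with equal allocation and two equally weighted binary factors. The arm preferred by minimization is chosen with probability $\beta\in(1/2,1)$. Patient 1 has levels $(1,2)$. The next $\ell$ patients have levels $(1,1)$, where $\ell\to\infty$ is even and $\ell\le n/2$. The rest cycle through the four strata. Let $y_{1i}=y_{2i}=(-1)^i$ for those $\ell$ patients, and let all other responses be zero. Take $\hat m_{ai}=0$ and $H_i=1$. The treatment effect is zero, but Appendix B.4 shows that
$$(n/\ell)(\hat\theta_1-\hat\theta_2)\xrightarrow{d}\pm2(2\beta-1)^2,\quad\text{each sign with probability }1/2 .$$
If $\ell\sim\sqrt n$, the average $n^{-1}\sum_RH_R^2$ over rounds is bounded, yet the limit is not normal. So (L) cannot be weakened to boundedness. If $\ell\sim n/2$, the estimator is inconsistent although the margins are balanced.
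\end{example}

Stratified designs need no condition on the order of arrival.

\begin{theorem}[Stratified designs]
Divide the patients into any number of groups of any sizes, in a way determined by the list, and randomize the groups independently. In each group use simple randomization, a biased coin satisfying {\rm(M)} with a common $c_0$, or complete randomization with prescribed arm sizes, where the group may fill only the first places of its block. Then there is a swap partition with $P(|B(i)|>s)\le C\gamma^s$ for all $i$ and $s$, where $C$ and $\gamma<1$ depend only on $k$ and $c_0$. It satisfies {\rm(L)} whenever the partition into single patients does.
\end{theorem}

This includes stratified permuted blocks and matched tuples. Assumption 3*(a) holds when the folds are unions of groups and each fit uses only data outside its fold.

\subsection{Independent and Identically Distributed Patients}

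For a random sample, conditioning turns any stratum-based design into complete randomization within strata. Let $n(z)$ be the size of stratum $z$ and $n_a(z)$ the number of its patients in arm $a$. Put $D_n(z)=\sqrt n\{n_a(z)/n(z)-\pi_a,\ a=1,\dots,k\}^T$.

\begin{corollary}[Theorems 1 and 2 of Bannick et al., 2023]
Let the patients be i.i.d.\ with finite second moments, and let $Z$ have $L$ levels of positive probability. Suppose that $A$ is independent of $(Y_i,X_i)_{i\le n}$ given $(Z_i)_{i\le n}$, and that $D_n(z)=O_p(1)$. Suppose that the fits for arm $a$ converge in probability, in $L_2$ of the law of $X$, to a square-integrable $\mu_a$. Assume either that they are cross-fitted over $J$ equal random folds, or that $\mu_a$ and, with probability tending to one, $\hat\mu_a$ lie in a suitably measurable class $\mathcal F$ with $\int_0^1\sup_Q\{\log N(\mathcal F,L_2(Q),s)\}^{1/2}ds<\infty$. Write $r=Y-\mu(X)$. Then, with $\pi_{ai}=\pi_a$,
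$$\hat\theta_a-Ey_a=\frac1n\sum_{i=1}^n\big\{w_{ai}(r_{ai}-Er_a)+\mu_a(X_i)-E\mu_a(X)\big\}+o_p(n^{-1/2}).$$
Suppose also that, given $(Z_i)_{i\le n}$, the $D_n(z)$ converge jointly to independent $N\{0,\Omega(z)/P(Z=z)\}$ vectors, which is their condition {\rm(B)}. Then $\sqrt n(\hat\theta-EY)\xrightarrow{d}N(0,V)$, where
$$V=\diag\big[\pi_a^{-1}E\,\var(r_a\mid Z)\big]-E\,\var(r\mid Z)+E\{R_Z\Omega(Z)R_Z\}+\var(Y)$$
and $R_z=\diag[\pi_a^{-1}E(r_a-Er_a\mid Z=z)]$.
\end{corollary}

By the law of total variance, $V$ is the matrix in their Theorem 1.

\section{Robust Variance Estimation}

Variance formulas derived for i.i.d.\ patients can be too small for a fixed list. The cause is the intrablock correlation discussed by Matts and Lachin (1988).

\begin{example}
\upshape Take one stratum, two arms, permuted blocks of size four, no covariates, and $y_{1i}=y_{2i}=(-1)^i$. The variance of $\sqrt n(\hat\theta_1-\hat\theta_2)$ tends to $16/3$. The variance estimator of Bannick et al.\ (2023) tends to $4$, so a nominal 95\% interval has limiting coverage of about 91\%.
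\end{example}

We use a Horvitz--Thompson construction, as in Aronow and Middleton (2013). Let $p^{ab}_{ij}=P(A_i=a,A_j=b)$, which is determined by the design and the observed covariates. Define
$$\hat e_{ai}=y_{ai}-\hat m_{ai}-\frac{\sum_jw_{aj}(y_{aj}-\hat m_{aj})}{\sum_jw_{aj}},$$
and let $\hat V$ have entries
$$\hat V_{ab}=\frac{I(a=b)}n\sum_iw_{ai}^2\hat e_{ai}^2+\frac1n\sum_{i\ne j}\Big(1-\frac{\pi_{ai}\pi_{bj}}{p^{ab}_{ij}}\Big)w_{ai}w_{bj}\hat e_{ai}\hat e_{bj}.$$
Only observed responses enter $\hat V$.

\begin{theorem}[Variance estimation]
Assume the conditions of Theorem 1 or Theorem 2. Suppose that $P(A_i=a)=\pi_{ai}$, and that the $p^{ab}_{ij}$ with $i\ne j$ are uniformly bounded away from zero. Then
$$\hat V=V_n+\Delta_n+o_p(1),\qquad\Delta_n=n^{-1}\textstyle\sum_ie_ie_i^T .$$
If $\liminf c^T(V_n+\Delta_n)c>0$, the interval $c^T\hat\theta\pm z_{1-\alpha/2}(c^T\hat Vc/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$ for $c^T\theta$. The coverage tends to $1-\alpha$ if also $c^T\Delta_nc\to0$.
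\end{theorem}

The term $\Delta_n$ is Neyman's usual excess. For a contrast of two arms, it is the variance of the individual effects left unexplained by the working models. The condition on $p^{ab}_{ij}$ holds under (M) and for blocks with at least two places per arm. It fails for matched pairs.

\section{Conclusion and Recommendation}

The AIPW estimator stays asymptotically normal under the common CAR schemes when the patients are not a random sample. When drift or clustering in enrollment is a concern, we recommend forming folds from whole blocks or from consecutive periods, and estimating the variance by $\hat V$. Under minimization with unequal allocation, the weights should use the marginal assignment probabilities.

The results have limits. They are asymptotic, and they treat the probabilities $\pi_{ai}$ and $p^{ab}_{ij}$ as computed exactly. Theorem 3 assumes a fixed set of strata, a random element in every assignment, and condition (M). It does not cover continuous features or the range measure of imbalance. We have not extended the guaranteed efficiency gain of Bannick et al.\ (2023) to fixed lists.

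\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aronow, P.\ M.\ and Middleton, J.\ A.\ (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{J.\ Causal Inference} 1, 135--154.

Bannick, M.\ S., Shao, J., Liu, J., Du, Y., Yi, Y.\ and Ye, T.\ (2023). A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213. Theorem numbers refer to the arXiv text.

B\'ar\'any, I., Goodman, J.\ E.\ and Pollack, R.\ (1991). Do projections go to infinity? In \emph{Applied Geometry and Discrete Mathematics}. American Mathematical Society.

Chernozhukov, V.\ et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom.\ J.} 21, C1--C68.

Efron, B.\ (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58, 403--417.

Fang, H.\ and Ma, W.\ (2026). A general (non-Markovian) framework for covariate adaptive randomization: achieving balance while eliminating the shift. arXiv:2602.22648.

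FDA (2023). \emph{Adjusting for Covariates in Randomized Clinical Trials for Drugs and Biological Products}. Guidance for industry.

Guo, K.\ and Basse, G.\ (2023). The generalized Oaxaca--Blinder estimator. \emph{J.\ Amer.\ Statist.\ Assoc.} 118, 524--536.

Hu, F., Ye, X.\ and Zhang, L.-X.\ (2023). Multi-arm covariate-adaptive randomization. \emph{Sci.\ China Math.} 66, 163--190.

Hu, Y.\ and Hu, F.\ (2012). Asymptotic properties of covariate-adaptive randomization. \emph{Ann.\ Statist.} 40, 1794--1815.

Kac, M.\ (1939). On a characterization of the normal distribution. \emph{Amer.\ J.\ Math.} 61, 726--728.

Li, X.\ and Zhao, A.\ (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Lu, X., Shi, L., Liu, H.\ and Ding, P.\ (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv:2508.15664.

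Ma, W., Hu, F.\ and Zhang, L.\ (2015). Testing hypotheses of covariate-adaptive randomized clinical trials. \emph{J.\ Amer.\ Statist.\ Assoc.} 110, 669--680.

Ma, W., Wu, Z.\ and Zhang, Z.\ (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Matts, J.\ P.\ and Lachin, J.\ M.\ (1988). Properties of permuted-block randomization in clinical trials. \emph{Control.\ Clin.\ Trials} 9, 327--344.

Meshulam, R.\ (1996). On products of contractions. \emph{Discrete Math.} 154, 307--310.

Meyn, S.\ P.\ and Tweedie, R.\ L.\ (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

Middleton, J.\ A.\ (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

Pocock, S.\ J.\ and Simon, R.\ (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31, 103--115.

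Rafi, A.\ (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Robins, J.\ M., Rotnitzky, A.\ and Zhao, L.\ P.\ (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J.\ Amer.\ Statist.\ Assoc.} 89, 846--866.

Smythe, R.\ T.\ and Wei, L.\ J.\ (1983). Significance tests with restricted randomization design. \emph{Biometrika} 70, 496--500.

Tsiatis, A.\ A., Davidian, M., Zhang, M.\ and Lu, X.\ (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials. \emph{Stat.\ Med.} 27, 4658--4677.

Tu, F., Ma, W.\ and Liu, H.\ (2024). A unified framework for covariate adjustment under stratified randomisation. \emph{Stat} 13.

van den Berg, J.\ (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm.\ Math.\ Phys.} 152, 161--166.

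van der Vaart, A.\ W.\ and Wellner, J.\ A.\ (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, R.\ and Chan, K.\ C.\ G.\ (2026). Randomization inference with general prediction models. arXiv:2612.20424.

Zhang, L.-X.\ (2023). Asymptotic properties of multi-treatment covariate adaptive randomization procedures for balancing observed and unobserved covariates. arXiv:2305.13842.
\par}

\appendix

\section{Asymptotic Linearity and Normality}

\subsection{Helper Lemmas}

Throughout, $C$ denotes a constant that does not depend on $n$ and may change between occurrences. In this section $\B$ is the partition in Assumption 1(ii). For $u\in\mathbb R^n$, put $|u|_B=\sum_{i\in B}|u_i|$ and define the norms
$$\|u\|_n^2=\frac1n\sum_iu_i^2,\qquad\|u\|_\B^2=\frac1n\sum_{B\in\B}H_B\sum_{i\in B}\frac{u_i^2}{H_i},\qquad\|u\|_*^2=\frac1nE\sum_{B\in\B}|u|_B^2 .$$
For a random $u$, the norm $\|u\|_*$ is evaluated with $u$ held fixed. By the Cauchy--Schwarz inequality,
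$$n^{-1}\textstyle\sum_B|u|_B^2\le\|u\|_\B^2,\qquad \|u\|_*^2\le\max_iE|B(i)|\,\|u\|_n^2 .$$
Condition (L) and Markov's inequality give
\begin{equation}\label{basic}
\|H\|_n^2\le\|H\|_*^2=E\|H\|_\B^2=O(1),\qquad\max_BH_B=o_p(\sqrt n).
\end{equation}
Since $H_i\ge1$, it follows that $|e_{ai}|\le CH_i$.

Let $\mathcal U(\delta)=\{u:|u_i|\le2H_i\text{ for all }i,\ \|u\|_n\le\delta\}$ and $\rho(\delta)=\sup_{u\in\mathcal U(\delta)}\|u\|_\B$. Splitting the clusters at $H_B=M$ gives $\rho(\delta)^2\le M\delta^2+4n^{-1}\sum_BH_B^2I(H_B>M)$. Therefore
\begin{equation}\label{small}
E\rho(\delta_n)^2\to0\quad\text{whenever }\delta_n\to0 .
\end{equation}

Given $(A,A',\B)$, draw independent uniform signs $\epsilon_B$, and interchange $A$ and $A'$ on the clusters with $\epsilon_B=-1$. This \emph{random swap} preserves the law of $(A,A',\B)$.

\begin{lemma}\label{poincare}
If changing the $i$th argument of $F$ changes its value by at most $c_i$, then $\var\,F(A)\le\frac12E\sum_B|c|_B^2$.
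\end{lemma}
\begin{proof}
Let $h(\epsilon)$ be the value of $F(A)-F(A')$ after the random swap. It is odd in $\epsilon$, so it has conditional mean zero. Flipping $\epsilon_B$ changes $h$ by at most $2|c|_B$. The Efron--Stein inequality bounds its conditional variance by $\sum_B|c|_B^2$. Finally, $Eh^2=2\var\,F(A)$.
\end{proof}

\begin{lemma}\label{character}
Let $S$ and $S'$ be i.i.d., and let $T\ge0$ be defined jointly with them. Suppose that
\begin{equation}\label{cf}
Ee^{is(S+S')+it(S-S')}=Ee^{is(S+S')-t^2T/2}\quad\text{for all real }s,t.
\end{equation}
Then $S$ is normal, possibly degenerate.
\end{lemma}
\begin{proof}
Add independent standard normal variables to $S$ and $S'$. The resulting variables have a smooth positive density $f$. By \eqref{cf}, their sum and difference have the joint law of $(S+S'+\sqrt2N_1,\sqrt{T+2}\,N_2)$, where $N_1$ and $N_2$ are standard normal and independent of everything else. Both expressions for the joint density are continuous. Equating them at $(2u,2v)$ gives
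$$\tfrac12f(u+v)f(u-v)=E\{\varphi_2(2u-S-S')\,\varphi_{T+2}(2v)\},$$
where $\varphi_\tau$ is the $N(0,\tau)$ density. So for each $u$ there is a probability measure $\nu_u$ on $(0,1]$, the range of $2/(T+2)$, such that
$$\frac{f(u+v)f(u-v)}{f(u)^2}=\int e^{-xv^2}\nu_u(dx).$$
Put $\psi=\log f$. Take logarithms and compare the coefficients of $v^2$ and $v^4$. This gives
$$\psi''(u)=-\mathrm{mean}(\nu_u)\le0,\qquad\psi''''(u)=6\,\var(\nu_u)\ge0 .$$
Thus $\psi''$ is convex and bounded above on the whole line, so it is constant. Hence $f$ is a normal density. Dividing its characteristic function by $e^{-t^2/2}$ shows that $S$ is normal.
\end{proof}

\begin{lemma}\label{clt}
Let $h_i$ be nonrandom functions with $|h_i|\le CH_i$, and put $S_n=n^{-1/2}\sum_i\{h_i(A_i)-Eh_i(A_i)\}$. Then $\var(S_n)$ is bounded. Along any subsequence on which $\var(S_n)\to\sigma^2$, we have $S_n\xrightarrow{d}N(0,\sigma^2)$.
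\end{lemma}
\begin{proof}
Define $S_n'$ from $A'$, and put
$$U_B=n^{-1/2}\sum_{i\in B}\{h_i(A_i)-h_i(A_i')\},\qquad T_n=\sum_BU_B^2 .$$
The random swap fixes $S_n+S_n'$ and $T_n$, and turns $S_n-S_n'$ into $\sum_B\epsilon_BU_B$. Hence $ET_n=2\var(S_n)$, and
$$Ee^{is(S_n+S_n')+it(S_n-S_n')}=E\Big\{e^{is(S_n+S_n')}\prod_B\cos(tU_B)\Big\}.$$
For every $M$, we have $T_n\le CM^2+Cn^{-1}\sum_BH_B^2I(H_B>M)$. By (L), $T_n$ has bounded mean and is asymptotically uniformly integrable. By \eqref{basic}, $\max_B|U_B|=o_p(1)$. So the product of cosines equals $e^{-t^2T_n/2}+o_p(1)$.

Take any further subsequence on which $(S_n,S_n',T_n)$ converges in law, with limit $(S,S',T)$. Then $S$ and $S'$ are i.i.d.\ with mean zero, and \eqref{cf} holds. By Lemma \ref{character}, $S\sim N(0,\tau^2)$ for some $\tau$. Setting $s=0$ in \eqref{cf} and using uniqueness of Laplace transforms gives $T=2\tau^2$ almost surely. Therefore $2\sigma^2=\lim ET_n=2\tau^2$.
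\end{proof}

\subsection{Proof of Theorem 1}

Fix $a$ and drop it from the notation. Put $d_i=\hat m_i-m_i$, and use a bar for averages over all patients. Define
$$\G(u)=n^{-1/2}\sum_i(w_i-Ew_i)u_i,\qquad\G^\circ(u)=n^{-1/2}\sum_i(w_i-1)u_i .$$
Assumption 1(i) gives $|\G^\circ(u)-\G(u)|\le C\|u\|_n$ for every $u$. For nonrandom $u$, Lemma \ref{poincare} gives
\begin{equation}\label{second}
E\G(u)^2\le C\|u\|_*^2 .
\end{equation}
Thus $\G^\circ(e)$ and $\G^\circ(1)$ are $O_p(1)$, and $\bar w\to1$ in probability. Since $\sum_i(e_i-d_i+\bar d)=0$, rearranging \eqref{aipw} gives
$$\sqrt n(\hat\theta-\theta)=\{\G^\circ(e)-\G^\circ(d)+\bar d\,\G^\circ(1)\}/\bar w .$$
By Assumption 2, $|\bar d|\le\|d\|_n=o_p(1)$. So part (i) follows once we show that
\begin{equation}\label{goal}
\G(d)=o_p(1).
\end{equation}

Choose $\delta_n\to0$ with $P(\|d\|_n\le\delta_n)\to1$. With probability tending to one, $d$ lies in
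$$\mathcal D=\{f-m:f\in\mathcal F,\ \|f-m\|_n\le\delta_n\}\subset\mathcal U(\delta_n).$$
Define $w_i'$ from $A'$. Jensen's inequality and the random swap give
$$E\sup_{u\in\mathcal D}|\G(u)|\le E\sup_{u\in\mathcal D}\Big|n^{-1/2}\sum_B\epsilon_B\sum_{i\in B}(w_i-w_i')u_i\Big| .$$
Given $(A,A',\B)$, the process on the right is sub-Gaussian for the metric $\pi_0^{-1}\|\cdot\|_\B$, and it vanishes at $0\in\mathcal D$. The norm $\|\cdot\|_\B$ is a multiple of the $L_2(Q)$ norm with $Q(i)\propto H_{B(i)}/H_i$.

Let $\mathcal J(x)$ be the integral in Assumption 3 taken over $(0,x)$. It is increasing and bounded, and it tends to zero as $x\to0$. Dudley's bound states that the expected supremum of such a process is at most a constant times the integral of the square root of the log packing number (van der Vaart and Wellner, 1996, Corollary 2.2.8). With $K=\|H\|_\B\ge1$, the conditional expectation is therefore at most
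$$CK\,\mathcal J\{\rho(\delta_n)/K\}\le CK\,\mathcal J\{\rho(\delta_n)\}.$$
Its mean tends to zero by the Cauchy--Schwarz inequality, \eqref{basic}, \eqref{small} and bounded convergence. This proves \eqref{goal}.

For part (ii), $b_n$ and $V_n$ are bounded by Assumption 1(i) and \eqref{second}. Along any subsequence on which both converge, apply Lemma \ref{clt} to linear combinations of $L_n-b_n$, and use the Cram\'er--Wold device. \qed

\subsection{Proof of Theorem 2}

Assumption 3 was used only for \eqref{goal}. It therefore suffices to show that $\G(u)=o_p(1)$ for $u_i=d_iI(i\in I_j)$ and each $j$.

Under (a), condition on $\hat\mu_{a,j}$. By \eqref{second}, the conditional second moment of $\G(u)$ is at most $C\|u\|_*^2\le C\|d\|_n^2=o_p(1)$.

Under (b), let $\mathcal E$ be the event $u\in\mathcal U(\delta_n)$, whose probability tends to one. Define $\G'$ from $A'$, and write
$$\G(u)=\G'(u)+n^{-1/2}\sum_BU_B,\qquad U_B=\sum_{i\in B}(w_i-w_i')u_i .$$
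Since $u$ is independent of $A'$, \eqref{second} and \eqref{small} give $E\{\G'(u)^2I(\mathcal E)\}\le CE\rho(\delta_n)^2\to0$.

Swapping a cluster $B\subset I_j$ changes the sign of $U_B$. It leaves $u$, $\mathcal E$ and the other terms unchanged. So the cross products among these clusters have mean zero, and
$$E\Big\{I(\mathcal E)\Big(n^{-1/2}\sum_{B\subset I_j}U_B\Big)^2\Big\}=n^{-1}E\Big\{I(\mathcal E)\sum_{B\subset I_j}U_B^2\Big\}\le CE\rho(\delta_n)^2\to0 .$$
Clusters disjoint from $I_j$ contribute zero. There are $O_p(1)$ other clusters, and each has $|U_B|\le C\max_BH_B=o_p(\sqrt n)$. \qed

\section{Minimization and Stratified Designs}

\subsection{Helper Lemmas}

We allow a run of the design to start from any $p\times k$ matrix $x$ with zero row sums. For a set $S$ of strata, let $\mathcal V_S$ be the linear span of the matrices $v(z)(\iota_a-\iota_b)^T$ with $z\in S$. Let $P_S$ be the orthogonal projection onto $\mathcal V_S$. A patient in stratum $z\in S$ changes the state by an element of $\mathcal V_S$, with probabilities that depend only on the projection of the state. So along a sequence of strata from $S$, the projection $P_S\Lambda$ is itself a run started at $P_Sx$, and $\Lambda-P_S\Lambda$ is constant.

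A sequence of strata has \emph{type} $S$ if its set of values is exactly $S$. An $S$-\emph{sweep} is a sequence of type $S$ whose last stratum does not occur earlier in it. Every sequence of type $S$ splits into one or more $S$-sweeps and a possibly empty remainder whose type is a proper subset of $S$. Below, $\Lambda$ denotes the state at the end of the sequence. All constants depend only on $k$, $c_0$ and $v(\cdot)$, unless indicated.

\begin{lemma}[Uniform drift]\label{drift}
There are $\lambda>0$, $\rho<1$ and $C$ such that, for every nonempty $S$, every finite sequence of type $S$, and every start $x\in\mathcal V_S$,
\begin{equation}\label{eqdrift}
Ee^{\lambda|\Lambda|}\le\rho\,e^{\lambda|x|}+C .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|S|$. By Jensen's inequality, \eqref{eqdrift} persists, with other $\rho<1$ and $C$, when $\lambda$ is decreased. So finitely many sets $S$ can share the same constants.

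Let $S=\{z\}$. One patient adds a bounded increment $y$, and $|x+y|-|x|\le(2\langle x,y\rangle+|y|^2)/(2|x|)$. For $x\in\mathcal V_S$ we have $|\xi|=|v(z)||x|$. So (M) gives $E\langle x,y\rangle\le-c_0|v(z)||x|$ for large $|x|$. The bounded variable $|x+y|-|x|$ then has mean below a negative constant. A second-order expansion of the exponential gives \eqref{eqdrift} for one patient and small $\lambda$. Iteration gives it for any number of patients.

Now let $|S|\ge2$, and suppose that \eqref{eqdrift} holds for all nonempty proper subsets with constants $(2\lambda,\rho,C)$. Put $\Phi(x)=e^{\lambda|x|}$, $c=(1-\rho)/4$, and $\alpha_T(x)=|P_Tx|/|x|$, with $\alpha_T(0)=1$.

\emph{Step 1: sequences of type $T\subsetneq S$.} We claim that for each $\eta>0$ there is $C_\eta$ such that, for all such sequences and all $x\in\mathcal V_S$,
\begin{equation}\label{sub}
E\Phi(\Lambda)\le\{1+\eta-c\,\alpha_T(x)\}\Phi(x)+C_\eta .
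\end{equation}
Let $h=|x-P_Tx|$, $r_0=|P_Tx|$ and $r=|P_T\Lambda|$. Put $\Psi(t)=\exp\{\lambda(h^2+t^2)^{1/2}\}$, so that $\Phi(\Lambda)=\Psi(r)$. For $t\ge1/\lambda$ we have $\Psi''/\Psi'\le\lambda+1/t\le2\lambda$. Hence $\Psi$ is a concave function of $e^{2\lambda t}$ on that range. With $t^+=\max(t,1/\lambda)$, the tangent inequality gives
$$\Psi(r)\le\Psi(r^+)\le\Psi(r_0^+)+\frac{\Psi'(r_0^+)}{2\lambda}\big\{e^{2\lambda(r^+-r_0^+)}-1\big\}.$$
By the induction hypothesis,
$$Ee^{2\lambda(r^+-r_0^+)}\le\rho+(C+e^2)e^{-2\lambda r_0^+}.$$
Choose $K\ge1/\lambda$ so that the right side is at most $(1+\rho)/2$ when $r_0\ge K$. In that case $\Psi'(r_0)=\lambda\alpha_T(x)\Phi(x)$, and so $E\Phi(\Lambda)\le\{1-c\alpha_T(x)\}\Phi(x)$.

If $r_0<K$, then as $|x|\to\infty$ we have, uniformly, $\Psi(r_0^+)/\Phi(x)\to1$, $\Psi'(r_0^+)/\Phi(x)\to0$ and $\alpha_T(x)\to0$. This gives \eqref{sub} for large $|x|$. Bounded $x$ are absorbed into $C_\eta$.

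\emph{Step 2: one sweep.} Let $z$ be the last stratum, $T=S\setminus\{z\}$, and $\Lambda^*$ the state before the last patient. Since $\mathcal V_S=\mathcal V_T+\mathcal V_{\{z\}}$, compactness gives $\kappa\in(0,1]$ with $\alpha_T+\alpha_{\{z\}}\ge\kappa$ on $\mathcal V_S$, for every choice of $z$.

If $\alpha_T(x)\ge\kappa/4$, two applications of \eqref{sub} give
$$E\Phi(\Lambda)\le(1+\eta)(1+\eta-c\kappa/4)\Phi(x)+C_\eta'.$$

Suppose instead that $\alpha_T(x)<\kappa/4$, and let $\mathcal E=\{\alpha_T(\Lambda^*)>\kappa/2\}$. Off $\mathcal E$ we have $\alpha_{\{z\}}(\Lambda^*)\ge\kappa/2$. So \eqref{sub} gives
$$E\Phi(\Lambda)\le(1+\eta-c\kappa/2)(1+\eta)\Phi(x)+E\{\Phi(\Lambda^*)I(\mathcal E)\}+C_\eta' .$$
Use the notation of Step 1, with $r=|P_T\Lambda^*|$. Here $h>0$, and $t/(h^2+t^2)^{1/2}$ increases in $t$. So on $\mathcal E$ we have $r>r_0$, hence $|\Lambda^*|\ge|x|$, hence $r-r_0\ge\kappa|x|/4$. Also $|\Lambda^*|-|x|\le r-r_0$ there. Therefore
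$$E\{\Phi(\Lambda^*)I(\mathcal E)\}\le\Phi(x)\,e^{-\lambda\kappa|x|/4}\,Ee^{2\lambda(r-r_0)}\le(1+C)e^{-\lambda\kappa|x|/4}\Phi(x)\le\eta\Phi(x)+C_\eta'' .$$
Taking $\eta$ small in both cases, every sweep satisfies $E\Phi(\Lambda)\le\rho_1\Phi(x)+C_1$ with $\rho_1<1$.

\emph{Step 3: any sequence of type $S$.} Iterate Step 2 over the sweeps, and apply \eqref{sub} to the remainder. This gives
$$E\Phi(\Lambda)\le(1+\eta)\{\rho_1\Phi(x)+C_1/(1-\rho_1)\}+C_\eta .$$
Choose $\eta$ with $(1+\eta)\rho_1<1$.
\end{proof}

For a sequence of type $S$ and an arbitrary start, $|\Lambda|\le|x|+|P_S\Lambda|$. So Lemma \ref{drift} implies
\begin{equation}\label{tight}
Ee^{\lambda|\Lambda|}\le C(K)\quad\text{for every sequence and every start with }|x|\le K .
\end{equation}

Next consider two independent runs along the same sequence. A patient in stratum $z$ changes their difference by a \emph{move} $v(z)(\iota_a-\iota_b)^T$, which is zero if $a=b$. Let $\mathcal L_S$ be the group generated by the moves with $z\in S$. It consists of the matrices with zero row sums whose columns are integer combinations of the $v(z)$, $z\in S$. It is discrete. So for each $K$ there is $N(K)$ such that, for every nonempty $S$, each element of $\mathcal L_S$ of norm at most $K$ is a sum of $N(K)$ moves from $S$.

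A \emph{task} is a finite sequence of strata together with a prescribed total change in the difference of the two runs. A family of tasks is \emph{feasible} if, for each $K$, the probability of producing the prescribed change is bounded away from zero, uniformly over the family and over pairs of starts of norm at most $K$. We use two facts.
\begin{itemize}
\item[(F1)] Single patients with a prescribed move of their stratum form a feasible family. The probability is at least $c_0^2$.
\item[(F2)] Concatenations of a bounded number of tasks from a feasible family form a feasible family. Indeed, suppose the first task succeeds with probability at least $\delta$. By \eqref{tight}, there is $K'$ such that it succeeds and leaves both states with norm at most $K'$, with probability at least $\delta/2$. Now apply the Markov property and repeat.
\end{itemize}

\begin{lemma}[Steering]\label{steer}
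The family of all finite sequences, each with prescribed change zero, is feasible.
\end{lemma}
\begin{proof}
We prove this for sequences of type $S$ by induction on $|S|$. The empty sequence is trivial.

Consider an $S$-sweep with a prescribed move from a stratum $z\in S$. Single out one patient in stratum $z$ and the last patient, who may be the same. The other patients form at most two stretches, whose types are proper subsets of $S$. Prescribe the move for the chosen patient and zero for the other pieces. By (F1), (F2) and the induction hypothesis, $S$-sweeps with a prescribed move form a feasible family.

Fix $K$. By \eqref{tight}, there is $K_1$ such that, at any fixed time, both states have norm at most $K_1$ with probability at least $1/2$. Put $N=N(2K+2K_1)$. If the sequence has at most $N$ sweeps, prescribe zero for each sweep and for the remainder, and use (F2).

Otherwise, stop when $N$ sweeps and the remainder are left. With probability at least $1/2$, both states then have norm at most $K_1$. On this event, the accumulated change in the difference lies in $\mathcal L_S$ and has norm at most $2K+2K_1$. Its negative is a sum of $N$ moves. Prescribe one of these for each remaining sweep and zero for the remainder, and use (F2).
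\end{proof}

\begin{lemma}\label{transfer}
Let $\mathcal R$ be a nonrandom partition satisfying {\rm(L)}. Let $\nu_i$ be the number of its sets that meet $B(i)$. If $P(\nu_i>s)\le C\gamma^s$ for all $i$ and $s$, with $\gamma<1$, then $\B$ satisfies {\rm(L)}.
\end{lemma}
\begin{proof}
Suppose $B$ meets $\nu$ sets, and let $R$ be the one for which $H_{B\cap R}$ is largest. Then $H_B\le\nu H_{B\cap R}\le\nu H_R$. Writing $R(i)$ for the set containing $i$, we obtain
$$\sum_BH_B^2I(H_B>M)\le\sum_i\nu_i^2H_iH_{R(i)}\big\{I(H_{R(i)}>\sqrt M)+I(\nu_i>\sqrt M)\big\}.$$
The expectation of the right side is at most
$$C\sum_RH_R^2I(H_R>\sqrt M)+\max_iE\{\nu_i^2I(\nu_i>\sqrt M)\}\sum_RH_R^2 .$$
Divide by $n$, then let $n\to\infty$ and $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem 3}

Part (i) is \eqref{tight} with $x=0$.

For part (ii), say that the two runs \emph{meet} at time $t$ if $\Lambda_t=\Lambda_t'$. Cut the list after every meeting time, and let $\B$ consist of the resulting intervals. The probability of a pair of assignment sequences is the product over $t$ of the two transition probabilities. Swapping on one interval exchanges the two trajectories there. This changes neither the product nor the meeting times. So $\B$ is a swap partition.

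If a spanning stretch has type $S$, then $\mathcal V_S$ contains all states of both runs, and $\mathcal L_S$ contains all their differences. Let $W_j$ be the value of $e^{\lambda|\Lambda|}+e^{\lambda|\Lambda'|}$ at the end of round $j$, with $W_0=2$. By (i), $EW_j\le C$. If rounds $j+1,\dots,j+m$ are spanning, Lemma \ref{drift} applied to their union gives
$$E(W_{j+m}\mid\text{past})\le\rho W_j+C_2 ,$$
where $C_2$ does not depend on $m\ge1$ and the past runs to the end of round $j$.

Put $W^*=2C_2/(1-\rho)$. On $\{W_j\le W^*\}$, both states have norm at most some constant $K$. Let $N=N(2K)$ and $m=2^LN$. Among the next $m$ rounds, $N$ have the same type $S$. Write $\Lambda'-\Lambda$ at the end of round $j$ as a sum of $N$ moves from $S$. Prescribe each move for one suitable patient in a different one of those $N$ rounds. Prescribe zero on the stretches before, between and after these patients. By Lemma \ref{steer}, (F1) and (F2), the runs meet at the end of round $j+m$ with conditional probability at least some constant $\delta>0$.

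Let $b=2C_2/\delta$, and let $\mathcal N$ be the event that the runs do not meet at the end of round $j+m$. Then
$$E\{(W_{j+m}+b)I(\mathcal N)\mid\text{past}\}\le\begin{cases}\frac{1+\rho}2W_j+b,&W_j>W^*,\\[2pt]\rho W_j+(1-\delta/2)b,&W_j\le W^*.\end{cases}$$
Both bounds are at most $\gamma_1(W_j+b)$ for a constant $\gamma_1<1$. By iteration, the probability of no meeting at the ends of $s$ given consecutive spanning rounds is at most $C\gamma_1^{\lfloor s/m\rfloor}$.

If $B(i)$ meets more than $2s+1$ rounds, it meets at least $s+1$ rounds on one side of the round of $i$. The $s$ nearest of these are spanning, and the runs do not meet at their ends. A union bound over the two sides proves (ii). The last assertion follows from Lemma \ref{transfer}. \qed

\subsection{Proof of Theorem 4}

Swap partitions of independent groups combine into a swap partition of the trial, so we treat one group. For simple randomization, use single patients. For a biased coin, every patient is a round, and Theorem 3 applies.

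Consider complete randomization, and label the arms so that arm 1 is the largest, with $n_1$ places. Let $\sigma$ be an independent uniform permutation of the block, and put $A_i'=A_{\sigma(i)}$. Then $A'$ is an independent copy of $A$.

Let $\tau$ be the restriction of $\sigma$ to $\{i:A_i'\ne1\}$. It is a bijection onto $\{j:A_j\ne1\}$ with $A_{\tau(i)}=A_i'$. Each triple $(A,A',\tau)$ with this property and the prescribed arm sizes arises from exactly $n_1!$ permutations. So the triple is uniformly distributed.

Let $\B$ consist of the components of the graph with arrows $i\to\tau(i)$. A component is either a cycle or a path $i_1\to\dots\to i_r$ with $A_{i_1}=A'_{i_r}=1$. In both cases, $A$ and $A'$ take the same multiset of values on it. Interchanging $A$ and $A'$ on one component and reversing its arrows is an involution on the set of triples, and it preserves $\B$. Hence $\B$ is a swap partition.

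Given $A$, reveal $\sigma(i),\sigma^2(i),\dots$ in turn. The component ends in this direction once an image lies in arm 1, if not before. Until then no place in arm 1 has been used as an image, so each step stops with probability at least $1/k$. The same argument applies to $\sigma^{-1}$. Thus
$$P(|B(i)|>2s+1)\le2(1-1/k)^s .$$
For an unfilled block, intersect the clusters with the filled places. The last assertion is Lemma \ref{transfer} with $\mathcal R$ the partition into single patients. \qed

\subsection{Details for Example 1}

The first round has length $\ell+O(1)$, and the others have length at most three. Let $s_t=1$ for arm 1 and $s_t=-1$ for arm 2. Let $D_t$ be the sum of the two marginal differences at levels $(1,1)$. Then $D_1=s_1$. For $2\le t\le\ell+1$, we have $D_t=D_{t-1}+2s_t$, where $s_t=-\mathrm{sign}(D_{t-1})$ with probability $\beta$.

Define $\chi(D)=\pm1$ according as $D\equiv\pm1\pmod4$. Each step changes the sign of $\chi$, so $\chi(D_{t-1})=(-1)^ts_1$. Since $\chi$ is odd,
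$$E\{(-1)^ts_t\mid\text{past}\}=-(2\beta-1)\,s_1\,\chi(|D_{t-1}|).$$
The process $|D_t|$ is a positive recurrent birth and death chain on the odd positive integers. Its stationary probability at $2j+1$ is $(1-q)q^j$, where $q=(1-\beta)/\beta$. So $\chi(|D|)$ has stationary mean $(1-q)/(1+q)=2\beta-1$. The ergodic theorem and the law of large numbers for bounded martingale differences give
$$\ell^{-1}\sum_{t=2}^{\ell+1}(-1)^ts_t=-(2\beta-1)^2s_1+o_p(1).$$
The responses sum to zero. Hence $\hat\theta_1-\hat\theta_2=\frac12(n_1^{-1}+n_2^{-1})\sum_{t=2}^{\ell+1}(-1)^ts_t$, where $n_a$ is the size of arm $a$. By Theorem 3(i), $n_a/n\to1/2$ in probability. Since $s_1$ is a fair sign, the claim follows.

\section{Proof of Corollary 1}

\emph{Reduction to a fixed list.} Let the \emph{cells} be the strata or, under cross-fitting, the intersections of strata with folds. Relabel the patients by independent uniform permutations within cells. Let $\mathcal C$ be generated by the $Z_i$, the folds, the original vector $A$, and the relabeled list.

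Given the $Z_i$, the folds and $A$, the pairs $(Y_i,X_i)$ are independent, and identically distributed within cells. So the permutations remain independent and uniform given $\mathcal C$. Conditionally on $\mathcal C$, the relabeled trial thus has a fixed list and is completely randomized, independently in each cell. The fit $\hat\mu_{a,j}$ involves only the permutations outside fold $j$, so Assumption 3*(a) holds under cross-fitting.

The proportion of each cell in arm $a$ is $\pi_a+O_p(n^{-1/2})$. Under cross-fitting this uses the hypergeometric variance. Hence the sum in Assumption 1(i) is $O_p(1)$.

\emph{The working models.} In the Donsker case, put $N_0=\sup_QN(\mathcal F,L_2(Q),1)<\infty$. No $N_0+1$ members of $\mathcal F$ can be pairwise more than $2(N_0+1)$ apart in supremum norm. Otherwise, take $Q$ uniform on one witnessing point for each pair; the members would be pairwise more than $2$ apart in $L_2(Q)$. So the square-integrable members of $\mathcal F$ lie within a fixed supremum distance of finitely many of them, and they have a square-integrable envelope $F$.

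Take $H_i=1+\sum_a\{|y_{ai}|+F_a(X_i)\}$, where $F_a$ is this envelope for arm $a$, or $F_a=|\mu_a|$ under cross-fitting. Assumption 1(ii) holds by Theorem 4 and the strong law of large numbers. In the Donsker case, Assumption 3 holds because $\|H\|_{L_2(Q)}\ge1$. The squares $(f-\mu_a)^2$ then form a Glivenko--Cantelli class (van der Vaart and Wellner, 1996, Theorem 2.5.2 and Lemma 2.10.14). This gives Assumption 2 with $m_{ai}=\mu_a(X_i)$.

Under cross-fitting, condition on the training data, the folds, $A$ and the $Z_i$. The mean of $\{\hat\mu_{a,j}(X_i)-\mu_a(X_i)\}^2$ for $i\in I_j$ is then at most $C\|\hat\mu_{a,j}-\mu_a\|_{L_2}^2$. This again gives Assumption 2.

Pass to subsequences on which the conditional convergences hold almost surely, and restrict to events on which the $O_p(1)$ sums are bounded. Theorems 1 and 2 then apply given $\mathcal C$, in probability.

\emph{The conclusions.} Add $\theta-EY$ to the expansion in Theorem 1(i). Replacing the list average of $r_a$ by $Er_a$ costs $o_p(n^{-1/2})$, and this yields the stated expansion. The covariance formula for complete randomization and the law of large numbers give
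$$V_n=\diag[\pi_a^{-1}E\,\var(r_a\mid Z)]-E\,\var(r\mid Z)+o_p(1),\qquad b_n=\sum_zP(Z=z)R_zD_n(z)+o_p(1).$$
Now
$$\sqrt n(\hat\theta-EY)=\{\sqrt n(\hat\theta-\theta)-b_n\}+b_n+\sqrt n(\theta-EY).$$
Given $\mathcal C$, the first term has a nonrandom normal limit law, and the other two terms are $\mathcal C$-measurable. Under (B), given the original list, the leading part of $b_n$ has limit law $N[0,E\{R_Z\Omega(Z)R_Z\}]$. The last term tends to $N\{0,\var(Y)\}$. So the three terms are asymptotically independent, and their variances add to $V$.

Finally, Bannick et al.\ (2023) normalize the cross-fitted estimator within each fold. Their estimator differs from \eqref{aipw} by $\sum_j(1/J-n_a^{(j)}/n_a)\hat r_{aj}$. Here $n_a^{(j)}$ and $\hat r_{aj}$ are the count and the mean residual of arm $a$ in fold $j$, and $n_a=\sum_jn_a^{(j)}$. The coefficients are $O_p(n^{-1/2})$ and sum to zero, and $\hat r_{aj}=Er_a+o_p(1)$. So the difference is $o_p(n^{-1/2})$. \qed

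\section{Proof of Theorem 5}

Let $q_{ij}=P\{j\in B(i)\}$, and fix $a$ and $b$. We have
$$2\,\cov\{I(A_i=a),I(A_j=b)\}=E\big[\{I(A_i=a)-I(A_i'=a)\}\{I(A_j=b)-I(A_j'=b)\}\big].$$
On the event $j\notin B(i)$, swapping $B(i)$ changes the sign of the product. Hence $|p^{ab}_{ij}-\pi_{ai}\pi_{bj}|\le q_{ij}/2$. It follows that $\hat V_{ab}=F(\hat e_a,\hat e_b)$, where $e_a=(e_{ai})_i$ in this proof and
$$F(u,u')=n^{-1}\sum_{i,j}K_{ij}(A_i,A_j)u_iu_j',\qquad|K_{ij}|\le Cq_{ij},$$
for nonrandom functions $K_{ij}$. The Cauchy--Schwarz inequality gives $|F(u,u')|\le C\|u\|_*\|u'\|_*$.

By Theorem 1 or 2, $\hat e_a-e_a$ equals $-d$ plus an $o_p(1)$ multiple of the vector of ones. Also $\|d\|_*=o_p(1)$. Under Assumption 3 or 3*(b), this follows from \eqref{small}. Under 3*(a), it follows from $\|d\|_*\le C\|d\|_n$. With \eqref{basic}, we obtain $\hat V_{ab}=F(e_a,e_b)+o_p(1)$.

For $i\ne j$, the coefficient $K_{ij}$ has mean $\cov(w_{ai},w_{bj})$. For $i=j$, its mean is $I(a=b)/\pi_{ai}=\cov(w_{ai},w_{bi})+1$. Therefore $EF(e_a,e_b)=(V_n+\Delta_n)_{ab}$.

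It remains to show that $F(e_a,e_b)$ concentrates. Put $q_{ij}^M=P\{j\in B(i),\ H_{B(i)}\le M\}$. Let $F^M$ be $F(e_a,e_b)$ with $K_{ij}$ multiplied by $q_{ij}^M/q_{ij}$, where $0/0=0$. Then, for every assignment vector,
$$|F(e_a,e_b)-F^M|\le Cn^{-1}E\sum_BH_B^2I(H_B>M),$$
which is small for large $M$ by (L). Changing one $A_i$ changes $F^M$ by at most $Cn^{-1}\sum_jq^M_{ij}H_iH_j\le CM^2/n$. Lemma \ref{poincare} and \eqref{basic} then give
$$\var(F^M)\le CM^4n^{-2}E\sum_B|B|^2=O(1/n).$$
Letting $n\to\infty$ and then $M\to\infty$ proves the expansion of $\hat V$.

For the coverage statements, pass to subsequences on which $c^TV_nc$ and $c^T\Delta_nc$ converge. Then apply Theorem 1(ii) or Theorem 2, together with Slutsky's theorem. \qed

\end{document}
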